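\documentclass[11pt]{article}
\usepackage[a4paper, total={6.5in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator{\Dec}{Dec}
\DeclareMathOperator{\sgn}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{The Curse of Multiagents in Markov Games\\ under General Utility Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a risk-neutral Markov game, a correlated equilibrium can be learned from a number of samples that is polynomial in the number of players, although there are exponentially many joint actions. It was not known whether this curse of multiagents can also be avoided when each player maximizes the expected utility of its cumulative reward. The standard remedy for one agent, adding the cumulative reward to the state, now adds one dimension per player.

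We answer the question for every strictly increasing Lipschitz utility. Consider $n$ players, $S$ states, $A$ actions per player, horizon $H$, and total reward normalized to one. An $\eps$-correlated equilibrium can be learned from $\mathrm{poly}(n,S,A,H,1/\eps)$ samples if and only if the utility is linear or exponential. For all other utilities, the curse can still be broken at each fixed accuracy. We enlarge the state with a randomly subsampled record of the rewards and obtain algorithms, with and without a simulator, that use $(nSAH/\eps)^{O(\min\{H,\eps^{-2}\})}$ samples and time. Finally, for each of these utilities we prove a lower bound of $\exp(\Omega(\min\{n,\,H\log S,\,\eps^{-2}\log S\}))$ samples, so the order of the exponent is optimal.
\end{abstract}

\section{Introduction}

Multi-agent reinforcement learning (RL) is commonly modeled by a Markov game, in which $n$ players jointly control an unknown environment. With $A$ actions per player there are $A^n$ joint actions, so estimating the model is out of reach for large $n$. This obstacle is called the \emph{curse of multiagents}. A central result of the theory is that it can be avoided: correlated and coarse correlated equilibria are learnable from polynomially many samples \cite{jin,song,mao}.

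That result concerns risk-neutral players. Traders, firms and insurers are more naturally described by a nonlinear utility of their total earnings. For a single agent, Wu and Xu \cite{wu} show that such a utility does not obstruct efficient learning. They add the cumulative reward to the state, replace this coordinate by a finite net, and control the resulting error through the Lipschitz constant of the utility. In a game, however, each player's behavior depends on its wealth, so a best response depends on the wealth of everyone. The net then has exponentially many points in $n$. We ask whether this second exponential is a defect of the method or a property of the problem.

\paragraph{Our Work and Contributions.}
We keep the enlarged state of \cite{wu} and change how it is made finite. Each reward vector is recorded with a probability proportional to its size, and is reweighted when recorded. After $O(\eps^{-2})$ records per episode, every player's expected utility is accurate to $\eps$ under every policy and every deviation (Proposition~\ref{prop:sample}). The record rarely changes, and each stage game can be solved by inspecting few joint actions. Hence only a small set of enlarged states is ever needed. Our results are as follows.
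\begin{itemize}
\item For arbitrary nondecreasing Lipschitz utilities, which may differ among players, an $\eps$-correlated equilibrium can be learned with $(nSAH/\eps)^{O(\min\{H,\eps^{-2}\})}$ samples and time, with or without a simulator (Theorems~\ref{thm:sim} and~\ref{thm:online}). For fixed $\eps$ this is polynomial in all other parameters.
\item For every strictly increasing Lipschitz utility that is neither linear nor exponential, every algorithm needs $\exp(\Omega(\min\{n,H\log S,\eps^{-2}\log S\}))$ samples (Theorem~\ref{thm:lower}). This holds with two actions per player, with a simulator, and with unlimited computation.
\item Linear and exponential utilities admit fully polynomial learning (Theorem~\ref{thm:cara}). They are therefore the only ones that do (Corollary~\ref{cor:main}).
\end{itemize}
Our model normalizes the total reward and lets a reward depend on the next state. The upper bounds and the dichotomy also hold in the narrower model with rewards $r_h(s,a)\in[0,1/H]^n$. There we show that the exponent must grow at least as $\eps^{-1/3}$ (Theorem~\ref{thm:uniform}), but we do not determine its exact order.

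\paragraph{Related Work.}
State enlargement for utility maximization goes back to Kreps \cite{kreps} and B\"auerle and Rieder \cite{bauerle}. Besides \cite{wu}, it underlies single-agent guarantees for conditional value at risk and other static risk measures \cite{bastani,wang,chavez}. The exponential utility needs no enlargement \cite{howard}.

For risk-neutral games, the curse of multiagents was broken by V-learning \cite{jin,song,mao}, and later for Markov equilibria \cite{dgz}. Exponential lower bounds are known for Nash equilibria \cite{babichenko} and for independent no-regret learning \cite{foster}. Our lower bounds concern equilibrium notions that are easy to learn in the risk-neutral case.

Finite-sample results for risk-sensitive games concentrate on criteria with a Bellman equation on the original state space; see \cite{ghaemi} for a survey of the area. The closest are those of Fei and Xu \cite{fei} for exponential utilities and Mazumdar, Panaganti and Shi \cite{mazumdar} for recursively applied risk measures. Both bounds scale with the number of joint actions. Gonzales et al.\ \cite{gonzales} extend the latter line to linear function approximation, and Shi et al.\ \cite{shi} break the curse for a class of robust games. For general utilities of the cumulative reward, existing tools give bounds exponential in $n$, by discretizing all cumulative rewards, or in $H$, by treating histories as states. We know of no earlier bound that avoids both, and of no earlier lower bound showing that risk sensitivity restores the curse.

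Several of our ingredients are borrowed. The recording rule is threshold sampling \cite{duffield}, and its accuracy against adaptive behavior is a martingale argument in the spirit of \cite{beneliezer}. Solving a normal-form game with few payoff queries by no-regret dynamics is standard \cite{goldberg,hart}, as is recursive planning with a simulator \cite{kearns}. Our exploration scheme follows \cite{rmax,dgz}. The lower bound uses a quantitative form of Pfanzagl's characterization of exponential utilities \cite{pfanzagl} and a random sparse superposition code \cite{joseph}.

\medskip
Section~\ref{sec:setup} introduces the model and the sampled enlargement. Sections~\ref{sec:sim} and~\ref{sec:online} treat learning with and without a simulator. Section~\ref{sec:lower} proves the lower bounds.

\section{Problem Set-up and Preliminary Analysis}\label{sec:setup}

This section defines the game and states two propositions, whose proofs are in Appendix~\ref{app}.

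\subsection{Risk-sensitive Episodic Markov Game}

There are $n$ players, a state space $\calS$ of size $S$, a horizon $H$ and an initial state $s_1$. At step $h\in[H]$, player $i$ has an action set $\calA_{i,h}$ of size at most $A$, where $A\ge2$. Given the state $s_h$ and a joint action $a_h\in\calA_h:=\prod_i\calA_{i,h}$, the next state is drawn from $P_h(\cdot\mid s_h,a_h)$. The players receive the reward vector $r_h=r_h(s_h,a_h,s_{h+1})\in[0,1]^n$. Player $i$ wishes to maximize $\E[u_i(Y_i)]$, where $Y:=\sum_{h=1}^H r_h$. The learner knows the utilities, but neither the transitions nor the rewards.

\begin{assumption}[Normalization]\label{ass}
Along every feasible trajectory from $s_1$, $\sum_{h=1}^H\|r_h\|_\infty\le1$. Each $u_i:[0,1]\to[0,1]$ is nondecreasing and $1$-Lipschitz, with $u_i(0)=0$.
\end{assumption}

This assumption is in force throughout. For $n=1$ its first part is the total-reward normalization of \cite{jiang,wang}. We say that rewards are \emph{uniform} if $r_h\in[0,1/H]^n$ and $r_h$ does not depend on $s_{h+1}$. This is the customary model of \cite{jin} after division by $H$. A $\kappa$-Lipschitz utility $U$ on $[0,H]$ with $U(0)=0$ corresponds to $u(y)=U(Hy)/(\kappa H)$, so accuracy $\eps$ here means accuracy $\kappa H\eps$ in the original units.

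A utility has \emph{constant absolute risk aversion} (CARA) with coefficient $\lambda\in\mathbb R$ if $u(y)=c(e^{\lambda y}-1)/\lambda$ for some $c>0$. For $\lambda=0$ this means $u(y)=cy$.

A \emph{joint policy} $\pi$ is a randomized rule, possibly with private memory, that recommends a joint action at each step. It observes the public history: the current state and all past states, played joint actions and reward vectors. A \emph{deviation} $\phi$ of player $i$ chooses that player's action from the public history and the player's own current and past recommendations, while the others obey $\pi$. It is \emph{coarse} if it ignores the recommendations. Let $J_i(\pi)$ and $J_i(\phi,\pi)$ denote the expected utility of player $i$ without and with the deviation.

\begin{definition}[Equilibria]
A joint policy $\pi$ is an $\eps$-correlated equilibrium ($\eps$-CE) if $J_i(\phi,\pi)\le J_i(\pi)+\eps$ for every player $i$ and every deviation $\phi$. It is an $\eps$-coarse correlated equilibrium ($\eps$-CCE) if this holds for every coarse deviation.
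\end{definition}

Every $\eps$-CE is an $\eps$-CCE. We prove upper bounds for the former and lower bounds for the latter. In a one-step game with payoffs $Q(a)\in[0,1]^n$, a distribution $\mu$ is a $\gamma$-CE if
\[
\E_{a\sim\mu}\big[Q_i(\varphi(a_i),a_{-i})-Q_i(a)\big]\le\gamma
\]
for every player $i$ and every map $\varphi$ from that player's action set to itself.

\subsection{Enlarged State Space Approach}

An \emph{enlarged game} has a finite set of nodes in layers $1,\dots,H+1$, with a root in layer $1$. At a node $v$ in layer $h\le H$, a joint action $a\in\calA_h$ leads to a node of the next layer, drawn from $\mathsf P(\cdot\mid v,a)$. A terminal node $v$ pays $G(v)\in[0,1]^n$, and there are no other payoffs. A \emph{Markovian policy} draws a fresh recommendation from a distribution $\pi_v$ at the current node.

The first example is the \emph{Exact Environment}. Its nodes are the reachable triples $(h,s,y)$, where $y$ is the vector of cumulative rewards, and its terminal payoffs are $u_i(y_i)$. This is the direct multi-player version of the enlargement in \cite{wu}.

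The next proposition says that an equilibrium can be certified on a subset of the nodes and joint actions.

\begin{proposition}[Local Verification]\label{prop:verify}
Let $\pi$ be a Markovian policy of an enlarged game, and let $\calN$ be a set of nodes containing the root and all terminal nodes. Suppose that the following holds at every nonterminal $v\in\calN$.
\begin{enumerate}
\item[(a)] For each $a$ that differs in at most one coordinate from a point in the support of $\pi_v$, there is a distribution $\hat{\mathsf P}(\cdot\mid v,a)$ on the next layer of $\calN$, within total variation distance $\gamma$ of $\mathsf P(\cdot\mid v,a)$.
\item[(b)] The distribution $\pi_v$ is a $\gamma$-CE of $\hat Q(v,\cdot)$, where $\hat V=G$ at terminal nodes and
\begin{equation}\label{eq:rec}
\hat Q(v,a)=\sum_{v'}\hat{\mathsf P}(v'\mid v,a)\hat V(v'),\qquad \hat V(v)=\E_{a\sim\pi_v}\hat Q(v,a).
\end{equation}
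\end{enumerate}
Then $\pi$ is a $3H\gamma$-CE of the enlarged game.
\end{proposition}

\subsection{Sampled Environment}

Fix a positive integer $m$. The \emph{Sampled Environment} has nodes $(h,s,y,j)$. We call $(y,j)$ the \emph{ledger}: $y\in\mathbb R^n$ estimates the cumulative rewards and $j$ counts the records. The root is $(1,s_1,0,0)$, and the state $s$ evolves as in the original game. After the reward vector $r_h$ has been determined, we toss a fresh coin
\[
\xi_h\sim\mathrm{Bernoulli}(p_h),\qquad p_h:=\min\{1,m\|r_h\|_\infty\},
\]
and update
\begin{equation}\label{eq:ledger}
(y,j)\leftarrow
\begin{cases}
(y+r_h/p_h,\ j+1)&\text{if }\xi_h=1\text{ and }j<2m,\\
(y,j)&\text{otherwise.}
\end{cases}
\end{equation}
The terminal payoff of player $i$ is $u_i(\min\{y_i,1\})$. Only finitely many nodes are reachable, so this is an enlarged game. Its Markovian policies can be executed in the original game by tossing the coins and keeping the ledger in memory.

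\begin{proposition}[Transfer to the Original Game]\label{prop:sample}
Suppose actions are chosen by any rule that depends only on the past, including past coins. Then the final ledger satisfies
\begin{equation}\label{eq:sketch}
\E\big|u_i(\min\{y_i,1\})-u_i(Y_i)\big|\le 2/\sqrt m\qquad\text{for every }i.
\end{equation}
Consequently, a Markovian $\eps'$-CE of the Sampled Environment is an $(\eps'+4/\sqrt m)$-CE of the original game.
\end{proposition}

\begin{remark}
The single-agent analysis in \cite{wu} uses the Lipschitz continuity of the optimal value in $y$. Equilibrium values need not be continuous: a small change in one player's wealth may reverse its action and greatly change another player's payoff. Proposition~\ref{prop:sample} applies the Lipschitz property only to the final utility, along a single trajectory. Its bound does not depend on $n$ or $H$.
\end{remark}

\section{Algorithm Design and Finite Sample Analysis with Simulator}\label{sec:sim}

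A simulator takes a triple $(h,s,a)$ and returns $s'\sim P_h(\cdot\mid s,a)$ together with $r_h(s,a,s')$. The sample complexity is the number of calls made before the learner outputs a joint policy. The output policy makes no further calls. Running times count real arithmetic operations and evaluations of the utilities. For an accuracy $\eps\in(0,1)$ and a failure probability $\delta\in(0,1)$, write
\[
\Lambda:=\frac{nSAH\log(e/\delta)}{\eps},\qquad k_\eps:=\min\{H,\eps^{-2}\}.
\]

\subsection{Equilibrium Value Iteration with Access to the Simulator}

We use the following result of Blum and Mansour \cite{blum}. On at most $A$ actions, there is a polynomial-time learner that chooses distributions $q^t$ from the past payoff vectors and, for every sequence $f^1,\dots,f^T$ of vectors with entries in $[0,1]$, satisfies
\begin{equation}\label{eq:swap}
\max_\varphi\sum_{t=1}^T\sum_b q^t(b)\big(f^t(\varphi(b))-f^t(b)\big)=O\big(A\sqrt{T\log A}\big).
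\end{equation}

Algorithm~\ref{alg:sim} runs one such learner per player at each node. It computes a continuation value only when a learner asks for it. A nonterminal node is \emph{opened} when \textsc{Solve} is first called on it. The parameters are
\[
m=\lceil64/\eps^2\rceil,\qquad \gamma=\frac{\eps}{6H},\qquad j_{\max}=\min\{H,2m\},
\]
\[
B=(HS^2nAT)^{j_{\max}+1},\qquad B'=\min\{HSA^n,\ nATB\},\qquad N=\Big\lceil\frac{S+\log(2B'/\delta)}{\gamma^2}\Big\rceil.
\]
Here $T$ is the least positive integer with $T\ge C\gamma^{-2}(A^2\log A+\log(2nB/\delta))$, for a sufficiently large absolute constant $C$. Since $\log B\le(H+1)\log(HS^2nAT)$, both $T$ and $N$ are at most $\Lambda^{O(1)}$.

\begin{algorithm}[ht]
\caption{Equilibrium Value Iteration with a Sampled Ledger}\label{alg:sim}
\begin{algorithmic}[1]
\Function{Solve}{$v=(h,s,y,j)$}
\State If $h=H+1$, return $(u_i(\min\{y_i,1\}))_{i\in[n]}$. If $\hat V(v)$ is stored, return it.
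\State Start a learner satisfying \eqref{eq:swap} for each player.
\For{$t=1,\dots,T$}
\State Draw $a_i^t\sim q_i^t$ independently for all $i$.
\State For all $i$ and $b\in\calA_{i,h}$, let $f_i^t(b)$ be coordinate $i$ of \textsc{Query}$(v,(b,a^t_{-i}))$.
\State Give $f_i^t$ to the learner of player $i$, for all $i$.
\EndFor
\State Store $\pi_v$, the empirical distribution of $a^1,\dots,a^T$.
\State Store and return $\hat V(v)=\frac1T\sum_t\hat Q(v,a^t)$.
\EndFunction
\Function{Query}{$v=(h,s,y,j),\ a$}
\State If $(h,s,a)$ is new, call the simulator $N$ times and store the empirical law of $(s',r)$.
\State Let $\hat{\mathsf P}(\cdot\mid v,a)$ be the law of the next node under this empirical law and rule \eqref{eq:ledger}.
\State Return $\hat Q(v,a)=\sum_{v'}\hat{\mathsf P}(v'\mid v,a)\,\textsc{Solve}(v')$, summing over the support.
\EndFunction
\State Call \textsc{Solve} on the root. \textbf{Output} $\pi$, with an arbitrary fixed action at unopened nodes.
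\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}

\begin{theorem}\label{thm:sim}
With probability at least $1-\delta$, Algorithm~\ref{alg:sim} outputs an $\eps$-CE. It runs in time $\Lambda^{O(k_\eps)}$, and its number of simulator calls is at most
\[
\Lambda^{O(1)}\min\big\{A^n,\ \Lambda^{O(k_\eps)}\big\}.
\]
\end{theorem}

For CARA utilities the ledger is unnecessary, and a routine modification gives a fully polynomial bound.

\begin{theorem}\label{thm:cara}
Suppose each $u_i$ is CARA with a coefficient satisfying $|\lambda_i|\le\bar\lambda$. Then an $\eps$-CE can be learned with probability at least $1-\delta$ using $(\Lambda e^{\bar\lambda})^{O(1)}$ simulator calls and time.
\end{theorem}

\subsection{Proofs of Theorems~\ref{thm:sim} and~\ref{thm:cara}}

We first bound the part of the Sampled Environment that the algorithm sees.

\begin{lemma}[Number of Opened Nodes]\label{lem:count}
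Algorithm~\ref{alg:sim} opens at most $B$ nodes and samples at most $B'$ distinct triples $(h,s,a)$.
\end{lemma}

\begin{proof}
Let $L_j$ be the number of distinct ledgers with counter $j$ that occur in the run, so that $L_0=1$. A ledger with counter $j+1$ first arises from a recorded transition out of an opened node with counter $j$. There are at most $HSL_j$ such nodes. Each queries at most $nAT$ joint actions, and each joint action produces at most $S$ reward vectors. Hence
\[
L_{j+1}\le HS^2nAT\,L_j.
\]
The counter never exceeds $j_{\max}$. The number of opened nodes is therefore at most $HS\sum_{j\le j_{\max}}L_j\le2HS(HS^2nAT)^{j_{\max}}\le B$. Each opened node touches at most $nAT$ triples, and there are at most $HSA^n$ triples in total.
\end{proof}

\begin{lemma}[Accuracy]\label{lem:good}
With probability at least $1-\delta$, every stored empirical law is within total variation distance $\gamma$ of the true law, and $\pi_v$ is a $\gamma$-CE of $\hat Q(v,\cdot)$ at every opened node.
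\end{lemma}

\begin{proof}
Draw in advance $N$ samples for every triple, and an independent random tape for every node. By backward induction these define $\hat Q(v,\cdot)$, $\pi_v$ and $\hat V(v)$ at all nodes. The algorithm computes some of these quantities.

Fix a nonterminal node $v$ and condition on everything except its tape. This fixes $\hat Q(v,\cdot)$, which depends only on the samples and on tapes in later layers. It also determines whether $v$ is opened, since its tape is not read before then. For a player $i$ and a map $\varphi$, consider
\[
f_i^t(\varphi(a_i^t))-f_i^t(a_i^t)-\sum_bq_i^t(b)\big(f_i^t(\varphi(b))-f_i^t(b)\big),\qquad t\in[T].
\]
These are martingale differences bounded by $2$, because $a_i^t\sim q_i^t$ given the earlier rounds and $a_{-i}^t$. Apply the Azuma--Hoeffding inequality, a union bound over the at most $nA^A$ pairs $(i,\varphi)$, and \eqref{eq:swap}. With conditional probability at least $1-\delta/(2B)$, every deviation from $\pi_v$ gains at most
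\[
O\left(\sqrt{\frac{A^2\log A+\log(2nB/\delta)}{T}}\right)\le\gamma.
\]
Thus $\prob(v\text{ is opened and fails})\le\frac{\delta}{2B}\prob(v\text{ is opened})$. By Lemma~\ref{lem:count}, the sum over $v$ is at most $\delta/2$.

Likewise, whether a triple is sampled does not depend on its own samples. By Hoeffding's inequality for each subset of $\calS$, its total variation error exceeds $\gamma$ with probability at most $2^Se^{-2N\gamma^2}\le\delta/(2B')$. Summing in the same way gives another $\delta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
Let $\calN$ consist of the opened nodes and the terminal nodes, and assume the event of Lemma~\ref{lem:good}. At an opened node, every unilateral modification of every $a^t$ has been queried, and all its empirical successors lie in $\calN$. Applying the same ledger rule to two laws of $(s',r)$ cannot increase their total variation distance. Both conditions of Proposition~\ref{prop:verify} therefore hold. By Proposition~\ref{prop:sample}, the equilibrium gap in the original game is at most $3H\gamma+4/\sqrt m\le\eps$.

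The algorithm makes at most $NB'$ simulator calls and spends $\Lambda^{O(1)}$ time per opened node. Since $B=\Lambda^{O(k_\eps)}$, both resource bounds follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cara}]
A CARA utility satisfies $u_i(y+z)=u_i(y)+e^{\lambda_iy}u_i(z)$. Run Algorithm~\ref{alg:sim} on nodes $(h,s)$, with $B=HS$, $\gamma=\eps e^{-\bar\lambda}/(3H)$, terminal value zero, and
\[
\hat Q_i(h,s,a)=\hat\E\big[u_i(r_i)+e^{\lambda_ir_i}\hat V_i(h+1,s')\big].
\]
Here $\hat\E$ averages over the stored samples $(s',r)$. Each $\hat Q_i$ is an average of the utility of the remaining reward over feasible continuations, so it lies in $[0,1]$. The proof of Lemma~\ref{lem:good} applies unchanged.

In the Exact Environment, let $\calN$ contain the terminal nodes and all nodes $(h,s,y)$ with $(h,s)$ opened. The functions
\[
u_i(y_i)+e^{\lambda_iy_i}\hat V_i(h,s)\qquad\text{and}\qquad u_i(y_i)+e^{\lambda_iy_i}\hat Q_i(h,s,a)
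\]
satisfy \eqref{eq:rec} and the terminal condition. This transformation multiplies the gain of a one-step deviation by at most $e^{\bar\lambda}$. Proposition~\ref{prop:verify} gives a gap of at most $3He^{\bar\lambda}\gamma=\eps$. At most $HS$ nodes are opened, which gives the resource bounds.
\end{proof}

\section{Algorithm Design and Finite Sample Analysis without Simulator}\label{sec:online}

Now the learner can only play episodes from $s_1$. It chooses the actions of all players and observes the states and rewards. We reduce this setting to the previous one.

\subsection{Exploration through an Optimistic Game}

Extend each $u_i$ to a nondecreasing function $\bar u_i$ on $[0,2]$, and let $L\ge1$ be a common Lipschitz constant. In general we take $\bar u_i(y)=u_i(\min\{y,1\})$ and $L=1$. In the CARA case we keep the defining formula and take $L=e^{\bar\lambda}$.

For a set $\calK\subseteq[H]\times\calS$ of \emph{known} pairs, define a game $\mathcal G_\calK$ with one extra state, which is absorbing and has zero reward. At known pairs it has the original transitions and half the original rewards. At any other original pair, every player receives $1/2$ and the game moves to the extra state. The utilities are $\bar u_i(2y)/(2L)$. This game satisfies Assumption~\ref{ass}. In the CARA case its utilities are CARA with coefficients $2\lambda_i$.

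A policy for $\mathcal G_\calK$ is played in the original game by showing it the halved rewards, and by acting arbitrarily from the first unknown pair onward. Let $M$ bound the number of simulator calls in Theorem~\ref{thm:sim} or~\ref{thm:cara} for such a game, at accuracy $\eps/(4L)$ and failure probability $\delta/(4SH)$. Set
\[
\beta=\frac{\eps}{12LSH},\qquad R=\Big\lceil\frac1\beta\log\frac{4SHM}{\delta}\Big\rceil,\qquad N_1=\Big\lceil\frac1{\beta^2}\log\frac{8S^2H^2}{\delta}\Big\rceil.
\]

\begin{algorithm}[ht]
\caption{Equilibrium Value Iteration with Optimistic Exploration}\label{alg:online}
\begin{algorithmic}[1]
\State Set $\calK=\{(1,s_1)\}$ and give this pair an arbitrary guide policy.
\Loop
\State Run the simulator algorithm on $\mathcal G_\calK$ to obtain $\pi$. To answer a call $(h,s,a)$ with $(h,s)\in\calK$, play the guide of $(h,s)$ until an episode reaches this pair, and then play $a$. Abort after $R$ unsuccessful episodes. Other calls need no data.
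\State Play $\pi$ for $N_1$ episodes. For each pair outside $\calK$, estimate the probability that it is the first unknown pair visited.
\State If some estimate is at least $2\beta$, add one such pair to $\calK$ with guide $\pi$. Otherwise \textbf{output} $\pi$ and stop.
\EndLoop
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}

\begin{theorem}\label{thm:online}
With probability at least $1-\delta$, Algorithm~\ref{alg:online} outputs an $\eps$-CE. The resource bounds of Theorems~\ref{thm:sim} and~\ref{thm:cara} hold with episodes in place of simulator calls.
\end{theorem}

\begin{proof}
There are at most $SH$ rounds, and hence at most $SH(MR+N_1)$ episodes. This gives the resource bounds.

Consider first the algorithm without the abort rule. Each guide has been seen to reach its pair, so every call is eventually answered. By the Markov property, the answers are exact simulator samples. The simulator algorithm thus succeeds in all rounds, except with probability $\delta/4$. By Hoeffding's inequality, all estimates are accurate to $\beta$, except with probability $\delta/4$. As long as they are accurate, every guide reaches its pair with probability at least $\beta$. The abort rule then adds a failure probability of at most $SHM(1-\beta)^R\le\delta/4$.

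Suppose none of these failures occurs. In the last round, $\pi$ visits an unknown pair with probability at most $3\beta SH$. Let $J_i^\calK$ denote expected utilities in $\mathcal G_\calK$, and couple the two games until the first unknown pair. If no such pair is visited, $2L$ times the payoff in $\mathcal G_\calK$ equals the original payoff. Otherwise it lies in $[u_i(1),2L]$. Given a deviation $\phi$ in the original game, let $\phi'$ imitate it in $\mathcal G_\calK$ until the first unknown pair. Then
\[
J_i(\phi,\pi)\le2LJ_i^\calK(\phi',\pi)\le2LJ_i^\calK(\pi)+\frac\eps2\le J_i(\pi)+6L\beta SH+\frac\eps2=J_i(\pi)+\eps.
\]
The first and third inequalities follow from the coupling. The second holds because $\pi$ is an $\eps/(4L)$-CE of $\mathcal G_\calK$.
\end{proof}

\section{Sample Complexity Lower Bound}\label{sec:lower}

Throughout this section, all players share a strictly increasing utility $u$ satisfying Assumption~\ref{ass}. A learner \emph{succeeds} on a class of games if, on each of them, it outputs an $\eps$-CCE with probability at least $3/4$. A sample may be either a simulator call or a whole episode.

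\subsection{Statement of the Bounds}

\begin{theorem}\label{thm:lower}
Suppose $u$ is not CARA. There is $c_u>0$ such that, for all $n\ge8$, $S\ge100$, $H\ge3$ and $\eps\le c_u$, a learner that succeeds on all games with these parameters and $A=2$ needs at least
\[
\tfrac19\exp\Big(c_u\min\big\{n,\ H\log S,\ \eps^{-2}\log S\big\}\Big)
\]
samples.
\end{theorem}

\begin{theorem}\label{thm:uniform}
Suppose $u$ is not CARA. There are $c_u,C_u>0$ with the following property. For integers $k,\ell\ge1$, let
\[
n=6k\ell+1,\qquad S=4k\cdot64^\ell,\qquad A=2,\qquad H\ge C_uk,\qquad \eps\le\frac{c_u}{k^2H}.
\]
A learner that succeeds on all games with these parameters and uniform rewards needs at least $2^{k\ell}/6$ samples.
\end{theorem}

Take $H=\lceil C_uk\rceil$ and the largest permitted $\eps$ in Theorem~\ref{thm:uniform}. For $\ell=1$ it gives $2^{\Omega(n)}$ samples, while $S$, $H$ and $1/\eps$ are polynomial in $n$. For fixed $k$ and large $\ell$ it gives $S^{\Omega(\eps^{-1/3})}$. Combining the lower bounds with Theorems~\ref{thm:sim}--\ref{thm:online} yields the following.

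\begin{corollary}\label{cor:main}
The statements below hold for both CE and CCE, with or without a simulator.
\begin{enumerate}
\item[(a)] Sample complexity $\mathrm{poly}(n,S,A,H,1/\eps)$ is achievable if and only if $u$ is CARA. The same is true for games with uniform rewards.
\item[(b)] Suppose $u$ is not CARA, $A=2$, and $n$, $H$ and $1/\eps$ are bounded by a fixed power of $S$. In the range of Theorem~\ref{thm:lower}, the logarithm of the minimax sample complexity is
\[
\Theta\big(\min\{n,\ H\log S,\ \eps^{-2}\log S\}\big)
\]
up to an additive $O(\log S)$.
\end{enumerate}
\end{corollary}

\subsection{Preliminary Lemmas}

The first lemma finds a choice between a sure payment and a gamble that is reversed by a small change in wealth. The gain from choosing correctly is linear in that change.

\begin{lemma}[Preference Reversal]\label{lem:reverse}
If $u$ is not CARA, there are $w,t,g>0$, $\rho\in(0,1)$ and $\eta\ne0$ such that $|\eta|\le\min\{w,t\}$, $w+4t+|\eta|\le1$, and
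\[
D(z):=\rho\,u(w+\eta z+2t)+(1-\rho)\,u(w+\eta z)-u(w+\eta z+t)
\]
satisfies $D(0)=0$ and $zD(z)\ge gz^2$ for all $z\in[-1,1]$.
\end{lemma}

\begin{proof}
For $t\in\{2^{-3},2^{-4},\dots\}$ and $x\in[0,1-4t]$, let
\[
\rho_t(x):=\frac{u(x+t)-u(x)}{u(x+2t)-u(x)}\in(0,1).
\]
Suppose every $\rho_t$ is constant. Then the successive increments of $u$ on $t\mathbb Z\cap[0,1-2t]$ form a geometric sequence, so $u$ agrees on this grid with a CARA function. That function is determined by $u(1/4)$ and $u(1/2)$, and hence does not depend on $t$. By continuity $u$ is CARA, a contradiction.

Fix $t$ for which $\rho_t$ is not constant. Its denominator is continuous and positive on a compact interval, so $\rho_t$ is Lipschitz. It therefore has a nonzero derivative at some $w\in(0,1-4t)$. Set $\rho=\rho_t(w)$. With $x=w+\eta z$,
\[
D(z)=\big(u(x+2t)-u(x)\big)\big(\rho_t(w)-\rho_t(x)\big).
\]
Choose $\eta$ with sign opposite to that of $\rho_t'(w)$. If $|\eta|$ is small enough, the stated constraints hold and $z(\rho_t(w)-\rho_t(x))\ge|\eta\rho'_t(w)|z^2/2$ for all $|z|\le1$. The first factor is bounded below by a positive constant.
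\end{proof}

We call the following choice \emph{the gamble}. Action $-1$ pays $t$. Action $+1$ pays $2t$ with probability $\rho$ and nothing otherwise. For a player with wealth $w+\eta z$, action $\sgn(z)$ is optimal, and action $b$ loses at least $g\,(bz)_-$, where $(x)_-:=\max\{-x,0\}$.

Next we store $k$ random states in the wealth of $\nu$ players. Given signs $\sigma_i(j,s)\in\{\pm1\}$, define for $x\in[S]^k$ and $a\in\{\pm1\}^\nu$
\[
Z_i(x):=\frac1k\sum_{j=1}^k\sigma_i(j,x_j),\qquad \mathcal L(a,x):=\frac1\nu\sum_{i=1}^\nu\big(a_iZ_i(x)\big)_-.
\]
Call $a$ \emph{compatible} with $x$ if $\mathcal L(a,x)<1/(5000\sqrt k)$.

\begin{lemma}[Every Joint Action Is Rarely Compatible]\label{lem:code}
There is an absolute constant $c_0>0$ such that, for all $k,\nu\ge1$ and $S\ge100$, the signs can be chosen so that for every $a$ and uniform $x$,
\[
\prob(a\text{ is compatible with }x)\le\sqrt2\exp\big(-c_0\min\{\nu,k\log S\}\big).
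\]
\end{lemma}

\begin{proof}
Draw the signs and two words $x,x'$ independently and uniformly. The words agree in more than $k/33$ positions with probability at most $\binom klS^{-l}\le(90/S)^{k/33}$, where $l=\lfloor k/33\rfloor+1$.

Otherwise they differ in $d\ge32k/33$ positions. Condition on such a pair and write
\[
kZ_i(x)=X_0+X_1,\qquad kZ_i(x')=X_0+X_2.
\]
Here $X_0,X_1,X_2$ are independent sums of $k-d$, $d$ and $d$ random signs. Since $\E X_1^4\le3d^2$, the Paley--Zygmund inequality and symmetry give
\[
\prob(X_1\ge\sqrt d/2)=\prob(X_2\le-\sqrt d/2)\ge3/32.
\]
Since $k-d\le d/32$, Chebyshev's inequality gives $\prob(|X_0|\le\sqrt d/4)\ge1/2$. Hence, with probability at least $1/250$,
\begin{equation}\label{eq:opposite}
Z_i(x)\ge\frac1{5\sqrt k}\qquad\text{and}\qquad Z_i(x')\le-\frac1{5\sqrt k}.
\end{equation}
These events are independent over $i$. By the Chernoff bound, \eqref{eq:opposite} holds for at least $\nu/500$ indices, except with probability $e^{-\nu/2000}$. In that case $\mathcal L(a,x)+\mathcal L(a,x')\ge1/(2500\sqrt k)$ for every $a$, so no $a$ is compatible with both words.

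By averaging, we can fix signs for which $x$ and $x'$ share a compatible action with probability at most $(90/S)^{k/33}+e^{-\nu/2000}$. This quantity bounds $\prob(a\text{ is compatible with }x)^2$ for every $a$. Finally, $\log(S/90)\ge(\log S)/50$ for $S\ge100$.
\end{proof}

\begin{lemma}[Guessing a Hidden Function]\label{lem:guess}
Let $\mathcal Z$ be a finite set. A learner adaptively inspects at most $M$ values of a function $F:\mathcal Z\to\{\pm1\}$. Then an independent $x$ is drawn, and a pair $(z,b)$ is produced without further access to $F$. Let $\sim$ be a fixed relation with $\prob(z_0\sim x)\le\theta$ for every fixed $z_0\in\mathcal Z$. Suppose that for every $F$, with probability at least $3/4$ over the learning phase, the event $\{z\sim x,\ b=F(z)\}$ has conditional probability at least $0.9$. Then $M\ge1/(6\theta)$.
\end{lemma}

\begin{proof}
Choose $F$ uniformly. The probability that some inspected point is related to $x$ is at most $M\theta$. If $z$ was not inspected, then $F(z)$ is a fair sign given the learning phase and $(x,z,b)$. Thus $0.75\cdot0.9\le M\theta+1/2$.
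\end{proof}

We also need an error-correcting code. By the Gilbert--Varshamov bound, for every $\nu$ there is a map $\Enc:\{\pm1\}^\nu\to\{\pm1\}^{6\nu}$ whose codewords differ pairwise in more than a quarter of the coordinates. (The binary entropy of $1/4$ is less than $5/6$.) Nearest-codeword decoding, denoted $\Dec$, corrects any fraction of errors up to $1/8$.

\subsection{Proof of Theorem~\ref{thm:lower}}

Take the constants of Lemma~\ref{lem:reverse}, and choose $c>0$ with $c\,(5016/g+1/u(t))\le0.1$. For $\eps\le c$, let
\[
k=\min\{H-2,\lfloor c^2/\eps^2\rfloor\},\qquad\nu=\lfloor(n-1)/7\rfloor,
\]
and take the signs of Lemma~\ref{lem:code}.

\paragraph{The Game.} There are $\nu$ \emph{reporters}, $6\nu$ \emph{relays} and one \emph{guesser}. The only unknown is a function $F:\{\pm1\}^\nu\to\{\pm1\}$. A player has a single action unless a choice is specified below, and all unspecified rewards are zero.
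\begin{itemize}
\item At each step $j\le k$, the next state $x_j$ is uniform on $[S]$. Reporter $i$ receives $(w+\eta\sigma_i(j,x_j))/k$, and each relay receives $(w-|\eta|)/k$.
\item At step $k+1$, the reporters face the gamble and choose $a\in\{\pm1\}^\nu$. The next state is a coin of bias $\rho$, which settles all their gambles. Relay $l$ receives $|\eta|+\eta\Enc(a)_l$.
\item At step $k+2$, the relays face the gamble and choose $a'\in\{\pm1\}^{6\nu}$. The next state is a fresh coin, which settles their gambles. Simultaneously the guesser chooses $b\in\{\pm1\}$, and receives $t$ if $b=F(\Dec(a'))$.
\end{itemize}
Later transitions are fixed arbitrarily. All rewards are nonnegative, and $\sum_h\|r_h\|_\infty\le(w+|\eta|)+2t+2t\le1$.

The reporters force $a$ to range over many values. The relays make that value persist for one more step, so that a deviating guesser can predict it even if the policy randomizes $a$.

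\paragraph{Consequences of Equilibrium.} Let $\pi$ be an $\eps$-CCE. Each player makes at most one choice, so its deviation does not affect the history before that choice or the simultaneous actions of the others.

Reporter $i$ faces the gamble with wealth $w+\eta Z_i(x)$ and can deviate to $\sgn(Z_i(x))$. Hence $g\,\E(a_iZ_i(x))_-\le\eps$. Averaging over $i$ and applying Markov's inequality gives
\begin{equation}\label{eq:lb1}
\prob(a\text{ is not compatible with }x)\le5000\sqrt k\,\eps/g.
\end{equation}
Relay $l$ faces the gamble with wealth $w+\eta\Enc(a)_l$ and can deviate to $\Enc(a)_l$. Hence $\prob(a'_l\ne\Enc(a)_l)\le\eps/g$. Markov's inequality for the fraction of errors gives
\begin{equation}\label{eq:lb2}
\prob(\Dec(a')\ne a)\le8\eps/g.
\end{equation}
The guesser can deviate to $F(a)$, since $a$ belongs to the public history. By \eqref{eq:lb2}, this wins with probability at least $1-8\eps/g$. A win is worth $u(t)$, so under $\pi$,
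\begin{equation}\label{eq:lb3}
\prob\big(b\ne F(\Dec(a'))\big)\le8\eps/g+\eps/u(t).
\end{equation}
Because $\eps\sqrt k\le c$, the right-hand sides of \eqref{eq:lb1}--\eqref{eq:lb3} sum to at most $0.1$. With probability at least $0.9$, the action $a$ is therefore compatible with $x$ and $b=F(a)$.

\paragraph{Counting Samples.} A simulator call or an episode depends on at most one value of $F$. When the output policy is executed, nothing it observes before choosing $b$ depends on $F$. Lemma~\ref{lem:guess} applies with $z=a$ and compatibility as the relation. By Lemma~\ref{lem:code}, the number of samples is at least
\[
\frac1{6\sqrt2}\exp\big(c_0\min\{\nu,k\log S\}\big).
\]
Since $\nu\ge n/14$ and $k\ge\min\{H/3,\,c^2/(2\eps^2)\}$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:uniform}}

With uniform rewards, a gamble of constant size must be paid over many steps, during which the state has to remember the choice. We therefore honor the choices of only one random group of players.

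Let $C_u=1/|\eta|$. There is one guesser, and there are $k$ groups of $6\ell$ reporters. We use the code with message length $\ell$ and an unknown function $F:(\{\pm1\}^\ell)^k\to\{\pm1\}$. The conventions on unspecified actions and rewards are as before.
\begin{itemize}
\item For $j\in[k]$, the state at step $j+1$ is an independent uniform $x_j\in\{\pm1\}^\ell$. At that step, reporter $l$ of group $j$ receives $(1+\sgn(\eta)\Enc(x_j)_l)/(2H)$.
\item At step $k+1$, each group $j$ chooses $a^j\in\{\pm1\}^{6\ell}$ and the guesser chooses $b\in\{\pm1\}$. Let $\hat x=(\Dec(a^j))_{j\in[k]}$. The next state is absorbing. It records a uniform index $I\in[k]$, the vector $a^I$, an independent coin of bias $\rho$, and whether $b=F(\hat x)$. There are $4k\cdot64^\ell$ such states, and earlier steps reuse their labels.
\item The following amounts are paid in equal installments over the remaining $H-k-1$ steps. Each reporter gets $w-1/(2H)$. In addition, it gets the outcome of its choice in the gamble if it is in group $I$, and $t$ otherwise. The guesser gets $t$ if $b=F(\hat x)$.
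\end{itemize}
Since $H\ge k/|\eta|$, we have $1/(2H)\le|\eta|\le w$ and $(k+1)/H\le2t$. Each of these totals is therefore nonnegative and at most $w+2t\le(H-k-1)/H$. Hence the rewards are uniform.

Apart from the gamble, reporter $l$ of group $j$ has wealth $w+\eta z$, where $z=\Enc(x_j)_l/(2H|\eta|)$ and $1/H\le|z|\le1$. Its choice is honored with probability $1/k$. In an $\eps$-CCE, Lemma~\ref{lem:reverse} therefore gives
\[
\prob\big(a^j_l\ne\Enc(x_j)_l\big)\le kH\eps/g.
\]
Markov's inequality in each group and a union bound give $\prob(\hat x\ne x)\le8k^2H\eps/g$. The guesser can deviate to $F(x)$, so arguing as in \eqref{eq:lb3},
\[
\prob(b\ne F(x))\le16k^2H\eps/g+\eps/u(t)\le0.1
\]
when $c_u$ is small enough. Each sample again depends on at most one value of $F$. Apply Lemma~\ref{lem:guess} with $z=x$, equality as the relation, and $\theta=2^{-k\ell}$. \qed

\begin{remark}[Idle Players]
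In both constructions an idle player has one action. If the action sets must be the same at all steps, add duplicate actions. The proofs still apply to CE, because a deviator can obey at every other step. We do not claim them for CCE when duplicates are publicly distinguishable, since a policy could use them to detect a coarse deviation early and punish it.
\end{remark}

\begin{remark}[Random Rewards]
Reward vectors with at most $K$ possible values per transition fit our model after multiplying $S$ by $K$. Some such restriction is necessary. If arbitrary reward laws are allowed, nature can replace the reporters by drawing $a$ uniformly and paying relay $l$ the amount $w+\eta\Enc(a)_l$ in the first step. Then \eqref{eq:lb2}, \eqref{eq:lb3} and Lemma~\ref{lem:guess} give a lower bound of $2^{\Omega(n)}$ with $H=2$ and constant $\eps$.
\end{remark}

\section{Conclusion}

Among strictly increasing Lipschitz utilities, only the linear and exponential ones allow correlated equilibria to be learned with fully polynomial sample complexity. For the others, the players' wealth stores information about the history and forces equilibrium play to spread over many joint actions. At accuracy $\eps$, a sample of $O(\eps^{-2})$ reward vectors captures all of this information that matters. This gives a polynomial algorithm at each fixed accuracy, with an exponent of optimal order.

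Two questions remain. For uniform rewards, our bounds on the exponent are $\Omega(\eps^{-1/3})$ and $O(\eps^{-2})$. Also, our algorithms are centralized, and we do not know whether their guarantees can be achieved by players who observe only their own actions and rewards.

\appendix
\section{Proofs for Section~\ref{sec:setup}}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:verify}]
Fix a player $i$. Let $W(v)$ be its value under $\pi$ from node $v$. Define $W^\dagger=G_i$ at terminal nodes, and elsewhere
\[
W^\dagger(v)=\max_\varphi\E_{a\sim\pi_v}\sum_{v'}\mathsf P\big(v'\mid v,(\varphi(a_i),a_{-i})\big)W^\dagger(v').
\]
Given the entire past, the current recommendation has law $\pi_v$, and a deviation applies a possibly random map $\varphi$ to its own coordinate. By backward induction, $W^\dagger(v)$ bounds the value of every deviation from $v$. Both $W$ and $W^\dagger$ take values in $[0,1]$ at all nodes, including those outside $\calN$.

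We claim that for $v\in\calN$ in layer $h$,
\[
W(v)\ge\hat V_i(v)-(H+1-h)\gamma,\qquad W^\dagger(v)\le\hat V_i(v)+2(H+1-h)\gamma.
\]
This holds at terminal nodes. If it holds in layer $h+1$, then
\begin{align*}
W^\dagger(v)&\le\gamma+\max_\varphi\E_{a\sim\pi_v}\sum_{v'}\hat{\mathsf P}\big(v'\mid v,(\varphi(a_i),a_{-i})\big)W^\dagger(v')\\
&\le\gamma+2(H-h)\gamma+\max_\varphi\E_{a\sim\pi_v}\hat Q_i\big(v,(\varphi(a_i),a_{-i})\big)\\
&\le\hat V_i(v)+2(H+1-h)\gamma.
\end{align*}
The first line uses the total variation bound in (a). The second uses the induction hypothesis, which applies because $\hat{\mathsf P}$ is supported on $\calN$. The third uses (b). The bound on $W$ follows from the first two steps, with the inequalities reversed and $\varphi$ equal to the identity. At the root we obtain $W^\dagger-W\le3H\gamma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sample}]
Let $\hat Y_i=\sum_h\xi_hr_{h,i}/p_h$, where terms with $p_h=0$ are zero. Each coin is tossed after $r_h$ is determined, so $\hat Y_i-Y_i$ is a sum of martingale differences. The conditional variance of term $h$ is zero if $p_h\in\{0,1\}$. Otherwise it is
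\[
\frac{r_{h,i}^2(1-p_h)}{p_h}\le\frac{\|r_h\|_\infty}{m}.
\]
Assumption~\ref{ass} gives $\E(\hat Y_i-Y_i)^2\le1/m$.

Similarly, $\sum_hp_h\le m$ almost surely, and the martingale $\sum_h(\xi_h-p_h)$ has second moment at most $m$. Chebyshev's inequality gives $\prob(\sum_h\xi_h>2m)\le1/m$. Outside this event the cap in \eqref{eq:ledger} discards nothing, and $y_i=\hat Y_i$. Since $Y_i\le1$ and $u_i$ is $1$-Lipschitz with values in $[0,1]$, the left-hand side of \eqref{eq:sketch} is at most $1/\sqrt m+1/m\le2/\sqrt m$.

Finally, a deviation in the original game is also a deviation in the Sampled Environment, and it generates the same trajectory law there. Applying \eqref{eq:sketch} once with the deviation and once without it shows that its gains in the two games differ by at most $4/\sqrt m$.
\end{proof}

\end{document}
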